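# A SHORT PROOF OF THE WU–CHU THEOREM ON KERNEL-TYPE JUMP ESTIMATORS, UNDER A NECESSARY KERNEL CONDITION

Claude

*Autonomous unpublished manuscript*

For equally spaced regression with a piecewise Lipschitz mean and iid errors having a finite moment of order above two, Wu and Chu (1993) stated almost sure rates and a joint normal limit for kernel-type estimators of jump locations and sizes. Their statement omits two requirements. The response of the kernel to a step must be largest in absolute value only at the step, and, for the normal limit, the jumps must be interior to the search interval. We show that neither requirement can be dropped. With them, we give a short and complete proof of all three assertions of the theorem, based on one integration by parts. The proof dispenses with six of the thirteen original bandwidth conditions and improves the almost sure rate for the locations.

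*Key words and phrases.* Jump point, Gasser–Müller estimator, partial sums, almost sure rate, asymptotic normality.

## 1. Introduction.

A response that drifts gradually may also change abruptly, as when an instrument is recalibrated during a long series of measurements. One then wants to know where the change occurred and how large it was. A natural device is to subtract a smoother that leans to the left from one that leans to the right. The drift nearly cancels, while each jump leaves a peak.

Yin (1988) obtains strongly consistent estimators of jumps from local averages. Müller (1992) compares one-sided kernel smoothers and derives limiting distributions from a functional limit theorem. Wu and Chu (1993) treat several jumps with overlapping kernels, using separate bandwidths for locations and sizes. Their main result, Theorem 1, gives almost sure rates for both estimators and a joint normal limit. For the analogous problem for densities, see Chu and Cheng (1996). For other estimators of jumps, see Loader (1996), Gijbels, Hall and Kneip (1999) and Grønneberg, Hermansen and Hjort (2026).

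The only proof of the Wu–Chu theorem known to us is the sketch in their paper. It obtains the almost sure rates by comparing peak heights on a fine grid and adapting a uniform convergence argument of Cheng and Lin (1981). It obtains the normal limit from the first-order condition at the peak, a second grid and a moment inequality of Whittle (1960).

In this paper all three assertions are read off from one pair of linear expansions. The noise terms in these expansions are handled together, as integrals of the increments of a single random walk. No grid, uniform convergence theorem or functional limit theorem is needed. The theorem is false as printed, so we add a condition on the kernel and, for the normal limit, exclude jumps at the ends of the search interval. Both additions are shown to be necessary.

The devices we use are classical. The decomposition into signal and noise, the induction over the jumps and the first-order condition are retained from Wu and Chu (1993). The last goes back to the treatment of the mode by Parzen (1962), and Goldenshluger, Tsybakov and Zeevi (2006) also obtain rates for a change point from a zero crossing. Integration by parts against a kernel of bounded variation is used by Nadaraya (1965) and Schuster (1969), and is combined with increment bounds by Stute (1982). For partial sums in fixed-design smoothing, see Stadtmüller (1986). Our bound on the increments is a crude form of Bernstein's argument; for sharp results, see Csörgő and Révész (1981).

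Section 2 defines the estimators and Section 3 states the results. Section 4 illustrates the kernel condition with two examples. Section 5 contains the proofs.

## 2. Regression model and kernel-type estimators.

The observations are

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad i=1,\dots,n,\tag{2.1}$$

where

$$m(x)=r(x)+\sum_{k=1}^p d_kI_{[t_k,1]}(x).\tag{2.2}$$

Here $|d_1|>\dots>|d_p|>0$, and we put $d_{p+1}=0$. For a fixed $\delta\in(0,\frac12)$, the $t_k$ lie in $\Psi=[\delta,1-\delta]$ and are more than $\delta$ apart.

Let $s_0=0$, $s_n=1$ and $s_i=(x_i+x_{i+1})/2$ otherwise. The smoother of Gasser and Müller (1979) with kernel $F$ and bandwidth $b$ is

$$T_{F,b}(x)=\sum_{i=1}^nY_i\int_{s_{i-1}}^{s_i}\frac1bF\Big(\frac{x-z}b\Big)\,dz.\tag{2.3}$$

Given kernels $K_2$ and $K_4$, let $K_1(z)=K_2(-z)$ and $K_3(z)=K_4(-z)$. The functions $L=K_1-K_2$ and $M=K_3-K_4$ are then odd. For bandwidths $h$ and $g$, put

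$$J=T_{L,h},\qquad S=T_{M,g}.\tag{2.4}$$

Fix $\rho$ with $1\le\rho\le p$. For $j=1,\dots,\rho$ in turn, $\hat t_j$ is a measurably chosen maximizer of $|J|$ over

$$A_j=\Psi\setminus\bigcup_{k<j}[\hat t_k-2h,\hat t_k+2h].$$

If there is no maximizer, we set $\hat t_j=\delta$. Under the conditions of Theorem 1 this almost surely happens for only finitely many $n$. The jump size is estimated by

$$\hat d_j=c_\omega S(\hat t_j),\qquad c_\omega^{-1}=\int_0^1(K_4-K_3)=\int_{-\infty}^0M.\tag{2.5}$$

Finally, the response of $J$ to a unit step is described by

$$H(u)=\int_{-\infty}^uL=\int_u^\infty(K_2-K_1).\tag{2.6}$$

For the kernels below, $H$ is even and continuous, and it vanishes for $|u|\ge1$.

## 3. Results.

We work under the following assumptions.

(A.1) The function $r$ is Lipschitz on $[0,1]$.

(A.2) The sequence $\varepsilon_1,\varepsilon_2,\dots$ is iid with mean $0$ and variance $\sigma^2>0$, and $E|\varepsilon_1|^l<\infty$ for some $l>2$.

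(A.3) The probability density $K_2$ vanishes outside $[-1,1]$ and has a Lipschitz derivative on the real line. Also, $K_2'(0)\ne0$ and $H(0)\ne0$.

(A.4) The probability density $K_4$ vanishes outside $[-1,1]$ and has bounded variation. Also, $\int_0^1(K_4-K_3)\neq0$.

(A.5) As $n\to\infty$, we have $h,g\to0$ and $nh,ng\to\infty$.

(A.6) $|H(u)|<|H(0)|$ for every $u\ne0$.

Assumptions (A.1) through (A.5) are implied by those with the same labels in Wu and Chu (1993), and (A.6) is the added kernel condition.

Let $\theta\in(0,\frac12)$, $\gamma>0$ and $0<\beta_n\to\infty$. We need seven of their bandwidth conditions, which keep their original labels:

$$\big(n^{(l-1)/l}h^{1+2\theta}\big)^{-1}=O(1),\tag{B.1}$$

$$\big(nh^{1+4\theta}\big)^{-1}=O(1),\tag{B.2}$$

$$n^\gamma h^{1+\theta}(g\beta_n)^{-1}=o(1),\tag{B.3}$$

$$n^\gamma g(\beta_n\log n)^{-1}=o(1),\tag{B.4}$$

$$n^{2\gamma-1}(g\beta_n)^{-1}=O(1),\tag{B.5}$$

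$$ng^3=o(1),\tag{B.12}$$

$$h/g=o(1).\tag{B.13}$$

Write $\Lambda_j=\big((n/h)^{1/2}(\hat t_j-t_j),\,(ng)^{1/2}(\hat d_j-d_j)\big)^T$. Theorem 1 is the corrected Wu–Chu theorem, and Theorem 2 shows that the corrections are forced.

**THEOREM 1.** *Assume* (A.1) *through* (A.6), (B.1) *and* (B.2). *Then, for $j=1,\dots,\rho$,*

$$\hat t_j-t_j=O(h^{1+2\theta}\log n)\quad a.s.,\tag{3.1}$$

*and in particular*

$$P\big(|\hat t_j-t_j|>h^{1+\theta}\log n\ \ i.o.\big)=0.\tag{3.2}$$

*If* (B.3) *through* (B.5) *are added, then*

$$n^\gamma(\beta_n\log n)^{-1}|\hat d_j-d_j|\to0\quad a.s.\tag{3.3}$$

*If instead* (B.12) *and* (B.13) *are added, and $t_1,\dots,t_\rho\in(\delta,1-\delta)$, then*

$$\Lambda_j\Rightarrow N\left((0,0)^T,\ \sigma^2\begin{pmatrix}d_j^{-2}U&0\\0&V\end{pmatrix}\right)\tag{3.4}$$

*jointly in $j=1,\dots,\rho$, with independent limits, where*

$$U=[2K_2'(0)]^{-2}\int(L')^2,\qquad V=c_\omega^2\int M^2.$$

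**THEOREM 2.** *Assume* (A.1) *through* (A.5). *If* (A.6) *fails and $nh^3\to0$, then $(\hat t_1-t_1)/h$ does not tend to $0$ in probability, and both* (3.2) *and* (3.4) *fail for $j=1$. If $t_j$ is an endpoint of $\Psi$, then* (3.4) *fails for that $j$.*

Two remarks relate these results to the original statement.

**REMARK 1** (The two added requirements). By Theorem 2, the original statement is false for every kernel violating (A.6), and its normal limit is false for every jump at an endpoint of $\Psi$. Thus no kernel or jump position for which that statement holds has been excluded. Both requirements are used tacitly by Wu and Chu (1993). The first enters in the evaluation of the supremum following their (5.1), and the second in their (5.3).

**REMARK 2** (The bandwidth conditions). Wu and Chu (1993) also assume their (B.6) and (B.7) for (3.3), and their (B.8) through (B.11) for (3.4). Of these, (B.9) is $nh^3\to0$, which follows from (B.12) and (B.13). The other five are not used here. This matters for heavy-tailed errors. Their (B.8) requires

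$$n^{1/2+1/(l-1)}h^{1/2+(l+1)\theta}(\log n)^{1+l}\to0,$$

while (B.2) and $\theta<\frac12$ give $h^{1/2+(l+1)\theta}\ge cn^{-(l+2)/6}$ for some $c>0$. Together these force $l>1+\sqrt6$. In contrast, our bandwidth conditions for (3.4) hold, with $\theta$ small, whenever $h=n^{-\zeta}$, $g=n^{-\kappa}$ and $\frac13<\kappa<\zeta<1-1/l$. This range is nonempty for every $l>2$.

## 4. Examples.

Condition (A.6) holds if $K_2(u)>K_2(-u)$ for $0<u<1$, since $H$ then decreases strictly to $0$ on $[0,1]$. For instance, take $0<\lambda<1$ and

$$K_2(z)=30(1+\lambda)^{-5}(z+\lambda)^2(1-z)^2I_{[-\lambda,1]}(z).$$

The inequality is clear for $\lambda\le u<1$. For $0<u<\lambda$, it follows from $(\lambda+u)(1-u)-(\lambda-u)(1+u)=2u(1-\lambda)>0$. With $\lambda=0.2012$ this is, up to rounding, the quartic recommended by Wu and Chu (1993). Their recommended procedure is therefore covered.

On the other hand, consider the density

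$$K_2(z)=\tfrac{15}{16}(1-z^2)^2\big(1-\tfrac3{10}z+z^3\big)I_{[-1,1]}(z).$$

It has a Lipschitz derivative, $K_2'(0)=-\frac9{32}$, and

$$H(u)=\tfrac1{64}(1-u^2)^3(15u^2-1),\qquad|u|\le1.$$

Hence it satisfies (A.3). It also meets the two further demands in the original version of that assumption. First, $\int zK_2=\frac1{210}\ne0$. Second, $H(c)>H(0)$ on $(0,1]$ and $H''(0)>0$, so there is an $\eta>0$ with $|\int_0^cL|>\eta c^2$ for all $c\in(0,1]$. Yet $|H(\frac12)|=\frac{297}{256}|H(0)|$. So (A.6) does not follow from the original assumptions.

## 5. Proofs.

Besides the Markov inequality and the Borel–Cantelli lemma, we use two standard facts. The first is Doob's inequality $E\max_{k\le q}R_k^2\le4ER_q^2$ for partial sums $R_k$ of independent centered variables. The second is the Lindeberg–Feller theorem for weighted iid sums: if $\max_i|a_{ni}|\to0$ and $\sum_ia_{ni}^2\to a^2$, then $\sum_ia_{ni}\varepsilon_i\Rightarrow N(0,\sigma^2a^2)$.

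Let $F$ have finite total variation $\|F\|$ and vanish outside $[-1,1]$. Let $b\to0$ with $nb\to\infty$, and take $n$ so large that $2b+2/n<\delta$. All cells $[s_{i-1},s_i)$ met below then have length $1/n$. On the $i$th cell put $Y(z)=Y_i$ and $e(z)=\varepsilon_i$. The smoother and its noise term are

$$T_{F,b}(x)=\int F(u)Y(x-bu)\,du,\qquad Z_{F,b}(x)=\int F(u)e(x-bu)\,du.$$

If $\int F=0$, then, with a nonrandom remainder that is uniform in $x\in\Psi$,

$$T_{F,b}(x)=\sum_{k=1}^pd_k\int_{-\infty}^{(x-t_k)/b}F+Z_{F,b}(x)+O\big(b+(nb)^{-1}\big).\tag{5.1}$$

Indeed, let $x-bu$ lie in the $i$th cell, with $|u|\le1$. Then $r(x_i)=r(x)+O(b)$, and the constant $r(x)$ contributes nothing. Also, $I(x_i\ge t_k)=I(x-bu\ge t_k)$ unless $|x-bu-t_k|\le1/n$, which confines $u$ to an interval of length $2/(nb)$. This proves (5.1).

The $k$th summand in (5.1) vanishes for $|x-t_k|\ge b$, so at most one summand is nonzero at each $x$. The expansion applies to $J=T_{L,h}$, to $S=T_{M,g}$ and, on differentiating (2.3), to $hJ'=T_{L',h}$.

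Now let $W(z)=n\int_0^ze$ be the interpolated random walk of the errors. Integration by parts gives

$$Z_{F,b}(x)=\frac1{nb}\int W(x-bu)\,dF(u).\tag{5.2}$$

Here $dF$ is a signed measure on $[-1,1]$ with total mass $0$ and total variation at most $\|F\|$.

**LEMMA.** *Assume* (A.2), *let $F$ and $b$ be as above, and fix $t\in\Psi$.*

(a) *With $\Delta(b)=(nb)^{-1/2}+n^{1/l}(nb)^{-1}$, we have $\sup_\Psi|Z_{F,b}|=O(\Delta(b)\log n)$ a.s.*

(b) *If $\tau_n\in\Psi$ are random and $\tau_n-t=o_p(b)$, then $Z_{F,b}(\tau_n)-Z_{F,b}(t)=o_p((nb)^{-1/2})$.*

(c) *We have $(nb)^{1/2}Z_{F,b}(t)=\sum_ia_{ni}\varepsilon_i$, where $\max_i|a_{ni}|=O((nb)^{-1/2})$, $\sum_ia_{ni}^2\to\int F^2$, and $a_{ni}=0$ if $|x_i-t|>b+1/n$.*

**PROOF.** (a) Put $B=(nb)^{1/2}+n^{1/l}$ and $\xi_i=B^{-1}\varepsilon_iI(|\varepsilon_i|\le B)$. Since $\sum_iP(|\varepsilon_i|^l>i)<\infty$, almost surely $\max_{i\le n}|\varepsilon_i|\le n^{1/l}$ for all large $n$. For such $n$, we have $\varepsilon_i=B\xi_i$ for every $i\le n$.

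Since $E\varepsilon_i=0$, both $|E\xi_i|$ and $E\xi_i^2$ are at most $\sigma^2/B^2\le\sigma^2/(nb)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $E\exp(\pm\xi_i)\le\exp(2\sigma^2/(nb))$. Hence, for any block of at most $nb$ consecutive indices,

$$P\Big(\Big|\sum\xi_i\Big|>4\log n\Big)\le2\exp(2\sigma^2)\,n^{-4}.$$

There are at most $n^2$ blocks. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$.

An increment of $W$ over a distance at most $b$ consists of one such block of errors and fractions of at most two more errors. It is therefore at most $B(4\log n+2)$ in absolute value. As $dF$ has mass $0$, we may subtract $W(x)$ from the integrand in (5.2). This gives $|Z_{F,b}(x)|\le\|F\|\Delta(b)(4\log n+2)$ for all $x\in\Psi$.

(b) Fix $\alpha\in(0,1)$ and $z$ with $|z-t|\le b$. On each of $[0,\alpha b]$ and $[-\alpha b,0]$, the function $y\mapsto W(z+y)-W(z)$ is piecewise linear. Its values at the vertices are partial sums of at most $\alpha nb+2$ independent centered variables with variances at most $\sigma^2$. By Doob's inequality,

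$$E\sup_{|y|\le\alpha b}|W(z+y)-W(z)|\le4\sigma(\alpha nb+2)^{1/2}.$$

Take $z=t-bu$ and integrate with respect to $|dF|(u)$. By (5.2),

$$(nb)^{1/2}E\sup_{|y|\le\alpha b}|Z_{F,b}(t+y)-Z_{F,b}(t)|\le4\sigma\|F\|\Big(\alpha+\frac2{nb}\Big)^{1/2}.$$

Since $P(|\tau_n-t|>\alpha b)\to0$, the claim follows from the Markov inequality on letting $n\to\infty$ and then $\alpha\to0$.

(c) The number $(nb)^{1/2}a_{ni}$ is the average of $F$ over $\{u:t-bu\in[s_{i-1},s_i)\}$. Those of these intervals that meet $[-1,1]$ have length $(nb)^{-1}$. The step function formed by the averages is bounded by $\sup|F|$ and tends to $F$ at each continuity point of $F$. The integral of its square is $\sum_ia_{ni}^2$, so dominated convergence completes the proof. □

**PROOF OF THEOREM 1.** By (B.1) and (B.2), $\Delta(h)=O(h^{2\theta})$. This gives $\Delta(h)=O(n^{-\theta/2})$ when $h\le n^{-1/4}$, and otherwise $\Delta(h)\le2n^{-1/4}$ directly. So $\Delta(h)\log n\to0$. By (5.1) and part (a) of the lemma,

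$$\sup_{x\in\Psi}\Big|J(x)-\sum_{k=1}^pd_kH\Big(\frac{x-t_k}h\Big)\Big|\to0\quad\text{a.s.}\tag{5.3}$$

*Consistency.* Put $u_j=(\hat t_j-t_j)/h$. We show by induction that $u_j\to0$ on the event in (5.3). Suppose that $u_k\to0$ for $k<j$. For large $n$, the set $A_j$ then misses $[t_k-h,t_k+h]$ for each $k<j$ and contains $\Psi\cap[t_j-h,t_j+h]$. Fix $\alpha\in(0,1)$. Uniformly over $x\in A_j$ with $|x-t_j|\ge\alpha h$,

$$|J(x)|\le\max\Big\{|d_j|\max_{|u|\ge\alpha}|H(u)|,\ |d_{j+1}H(0)|\Big\}+o(1).$$

By (A.6), the constant on the right is smaller than $|d_jH(0)|=\lim|J(t_j)|$. Since $J$ is continuous, for large $n$ the supremum of $|J|$ over $A_j$ is attained, and only within $\alpha h$ of $t_j$. Thus $u_j\to0$.

*Two expansions.* For large $n$, either $\hat t_j$ is interior to $A_j$, or $\hat t_j=t_j$ is an endpoint of $\Psi$. In the first case $J'(\hat t_j)=0$. Apply (5.1) to $hJ'$, noting that $\int_{-\infty}^uL'=L(u)=-(2K_2'(0)+o(1))u$ as $u\to0$. We obtain

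$$\big(2d_jK_2'(0)+o(1)\big)u_j=Z_{L',h}(\hat t_j)+O\big(h+(nh)^{-1}\big).\tag{5.4}$$

Next, $u\mapsto c_\omega\int_{-\infty}^uM$ is Lipschitz and equals $1$ at $0$. In either case, therefore, (5.1) applied to $S$ gives

$$\hat d_j-d_j=c_\omega Z_{M,g}(\hat t_j)+O\big(|\hat t_j-t_j|/g+g+(ng)^{-1}\big).\tag{5.5}$$

*Almost sure rates.* By part (a), the right side of (5.4) is $O(h^{2\theta}\log n)$ a.s. In the endpoint case $u_j=0$. This proves (3.1), and hence (3.2).

Insert (3.1) and part (a) into (5.5). Since $n^{1/l-1}=O(h^{1+2\theta})$ by (B.1),

$$\hat d_j-d_j=O\big(h^{1+2\theta}g^{-1}\log n+g+(ng)^{-1/2}\log n\big)\quad\text{a.s.}$$

After multiplication by $n^\gamma(\beta_n\log n)^{-1}$, the first two terms tend to $0$ by (B.3) and (B.4). The third becomes $O(\beta_n^{-1/2})$ by (B.5). This proves (3.3).

*The normal limit.* The jumps are now interior, so (5.4) applies. Also, $nh^3\to0$ by (B.12) and (B.13). Put

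$$X_j=(nh)^{1/2}Z_{L',h}(t_j),\qquad D_j=(ng)^{1/2}Z_{M,g}(t_j).$$

These are $O_p(1)$ by part (c). Since $\hat t_j-t_j=o(h)$ a.s. and $h=o(g)$, part (b) allows us to replace $\hat t_j$ by $t_j$ in both noise terms. From (5.4),

$$(n/h)^{1/2}(\hat t_j-t_j)=\frac{X_j}{2d_jK_2'(0)}+o_p(1).\tag{5.6}$$

In particular, $(ng)^{1/2}|\hat t_j-t_j|/g=O_p((h/g)^{1/2})=o_p(1)$. Then (5.5) and (B.12) give

$$(ng)^{1/2}(\hat d_j-d_j)=c_\omega D_j+o_p(1).\tag{5.7}$$

By part (c), $X_j$ and $D_j$ are linear forms in the errors whose coefficients tend to $0$ uniformly. Their variances tend to $\sigma^2\int(L')^2$ and $\sigma^2\int M^2$. For large $n$, forms belonging to different jumps involve disjoint sets of errors. For the same jump they share $O(nh)$ errors, so

$$\operatorname{cov}(X_j,D_j)=O\big(nh\,(nh)^{-1/2}(ng)^{-1/2}\big)=O\big((h/g)^{1/2}\big)\to0.$$

The Lindeberg–Feller theorem, applied to each linear combination, shows that the $2\rho$ forms converge jointly to independent centered normal variables with these variances. Now (3.4) follows from (5.6) and (5.7). □

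**PROOF OF THEOREM 2.** If $t_j$ is an endpoint of $\Psi$, then $\hat t_j-t_j$ is always nonnegative or always nonpositive. Since $U>0$, this rules out (3.4).

Suppose next that (A.6) fails and $nh^3\to0$. Then $|H|$ attains its maximum at some $v$ with $0<|v|<1$. As $H$ is even, we may choose the sign of $v$ so that $t_1+hv\in\Psi$ for large $n$. Let $\chi_0$ and $\chi_1$ be the signs of $d_1H(0)$ and $d_1H(v)$, and put

$$F(u)=\chi_0L(u)-\chi_1L(u+v).$$

The continuous function $L$ has nonempty compact support, which differs from the support of its translate. Hence $\int F^2>0$.

Assume that $u_1=(\hat t_1-t_1)/h\to0$ in probability. The remainder in (5.1) is $o((nh)^{-1/2})$ for $b=h$. By parts (b) and (c) of the lemma, $J(\hat t_1)\to d_1H(0)$ in probability. So, with probability tending to $1$,

$$0\le|J(\hat t_1)|-|J(t_1+hv)|\le\chi_0J(\hat t_1)-\chi_1J(t_1+hv)\le Z_{F,h}(t_1)+o_p\big((nh)^{-1/2}\big).$$

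The last step uses (5.1), part (b) and $|H(u_1)|\le|H(v)|$.

Now apply part (c) with kernel $2F(2\,\cdot)$ and bandwidth $2h$. By the Lindeberg–Feller theorem, $(nh)^{1/2}Z_{F,h}(t_1)$ has a nondegenerate centered normal limit. This contradicts the last display, so $u_1$ does not tend to $0$ in probability. Since $h^\theta\log n\to0$ and $nh\to\infty$, each of (3.2) and (3.4) would imply that it does. Hence both fail. □
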